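\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slc}{\mathrm{SLC}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mx}{x^{\mathfrak{m}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{On Minimum-Ratio Circuits and Straight Line Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wallacher's \emph{minimum-ratio rule} improves a solution of a linear program along circuits, and every step closes at least a $1/n$ fraction of the optimality gap.
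Dadush, Kober and Koh (2026) interleaved these `short' steps with `long' steps derived from singular value decompositions.
Their step count is at most $\poly(n)$ times the \emph{straight line complexity}, the quantity that governs path-following interior point methods.

We ask whether the long steps can be replaced by rounding to a vertex.
This works for network flows, and more generally for integer matrices with small subdeterminants.
We show that it fails for generalized flows and for systems with two variables per inequality, although both classes have strongly polynomial straight line complexity.

We construct a minimum-cost generalized flow instance with $6d-3$ arcs on which the rule walks along edges through all $2^d$ vertices.
We also construct a $d$-cube, with straight line complexity at most 4 per coordinate, on which the rule visits every vertex even if it is adaptively reweighted within a prescribed factor.
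Without rounding, we show that the length of a terminating run admits no computable bound.
\end{abstract}

\section{Introduction}

\emph{Circuit augmentation} algorithms extend cycle canceling from network flows to linear programs (LPs).
One of their best understood pivot rules is Wallacher's \emph{minimum-ratio rule}~\cite{W89,MS00}.
It converges geometrically, at a rate that depends only on the number of variables.
It also underlies Wayne's polynomial combinatorial algorithm for minimum-cost generalized flow~\cite{W02}.

Path-following \emph{interior point methods (IPMs)} converge geometrically too, and the best of them skip over the straight parts of the central path~\cite{ADL25}.
Dadush, Kober and Koh~\cite{DKK26} obtained the same speed-up for circuits.
They supplement Wallacher's short steps with a much more elaborate type of long step.
There is a far simpler way to turn geometric convergence into termination, which is to move to a vertex after every step.
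This suggests the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\smallskip\itshape
Do short steps, rounded to vertices, already keep pace with interior point methods?\smallskip}}
\end{center}

To make it precise, take an LP
\begin{equation}\label{lp}
\min\{\pr{c}{x}: Ax=b,\ x\ge\zero\}
\end{equation}
with $A\in\R^{m\times n}$ of rank $m$, feasible region $P$ and finite optimal value $v^*$.
The \emph{gap} of $x\in P$ is $g(x):=\pr{c}{x}-v^*$.
A nonzero vector of $\ker(A)$ with minimal support is \emph{elementary}, and its support is a \emph{circuit}.
A vector $h\in\ker(A)$ is a \emph{feasible direction} at $x$ if $h_i\ge0$ whenever $x_i=0$.
It is \emph{augmenting} if, in addition, it is elementary and $\pr{c}{h}<0$.
The minimum-ratio rule selects an augmenting direction that minimizes
\begin{equation}\label{ratio}
\frac{\pr{c}{h}}{\sum_{i\in\supp(x)}h_i^-/x_i},
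\end{equation}
where $h_i^-:=\max\{-h_i,0\}$, and follows it as far as feasibility allows.
We call the denominator the \emph{penalty} of $h$.

\paragraph{Straight Line Complexity}
The \emph{max central path} is given by $\mx_i(g):=\max\{x_i:x\in P,\ g(x)\le g\}$.
Its \emph{straight line complexity} $\slc_\eta(\mx_i)$ is the least number of pieces of a continuous piecewise linear function between $\eta\mx_i$ and $\mx_i$.
Up to $\poly(n)$ factors, these numbers determine the best iteration count of a path-following IPM~\cite{ADL25}.
The circuit augmentation algorithm of~\cite{DKK26} solves \eqref{lp} from any feasible point in
\begin{equation}\label{dkk}
O\Bigl(n^2\log n\sum_{i\in[n]}\slc_{1/2}(\mx_i)\Bigr)
\end{equation}
steps.
If $A$ has at most two nonzeros per column, as in generalized flow, then $\slc_{1/2}(\mx_i)=O(mn\log n)$~\cite{DKNOV24}.
Hence, \eqref{dkk} is strongly polynomial for this class.
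The same holds for its dual, the LPs with at most two variables per inequality~\cite{DKK26}.

\paragraph{Rounding}
A \emph{rounding procedure} maps every feasible point to a vertex of no larger objective value, and leaves vertices where they are.
The usual example repeatedly cancels circuits inside the support of the point.
The minimum-ratio rule on its own can run forever, even on a network~\cite{MS00}.
With rounding after every step it is finite, since no vertex is repeated.

\subsection{Our Contributions}

We answer the question negatively for both classes above.
Every iterate in our two examples is already a vertex, so the lower bounds hold for every rounding procedure.
There are no ties to break.

\begin{theorem}\label{thm:flow}
For every $d\ge1$, there is an acyclic, uncapacitated minimum-cost generalized flow instance with $6d-3$ arcs whose polytope has $2^d$ vertices and the following property.
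From a suitable vertex, the minimum-ratio rule takes $2^d-1$ steps, all along edges, and visits every vertex.
\end{theorem}

One might hope to repair the rule by perturbing its weights, or by measuring the penalty in another norm.
Our second result excludes both.

\begin{definition}\label{def:short}
Let $K\ge1$.
A \emph{$K$-short step} from $x$ picks any $\omega\in[1,K]^n$ and $p\in[1,K]$, and then augments maximally along an augmenting direction $h$ that minimizes $\pr{c}{h}/\Phi(h)$, where
\[
\Phi(h):=\Bigl(\sum_{i\in\supp(x)}\omega_i\,(h_i^-/x_i)^p\Bigr)^{1/p}.
\]
\end{definition}

The choice of $\omega$ and $p$ may be random, and it may depend on the instance and on the whole history.
The case $K=1$ is the minimum-ratio rule.

\begin{theorem}\label{thm:cube}
For all integers $d,K\ge1$, there is an LP with $d$ variables and $3d$ inequalities, each involving at most two variables, with the following properties.
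Its feasible region is a combinatorial cube, and every slack $i$ has $\slc_{1/2}(\mx_i)\le4$.
From a suitable vertex, every sequence of $K$-short steps passes through all $2^d$ vertices, one per step.
\end{theorem}

On this cube, the bound \eqref{dkk} is $O(d^3\log d)$.
All steps of~\cite{DKK26} come from the \textsc{Ratio-Circuit} oracle, which replaces the penalty in \eqref{ratio} by $\pr{v}{h^+}+\pr{w}{h^-}$ for given weights $v,w$.
Call a map $x\mapsto(v(x),w(x))$ on $\R^n_{\ge0}$ a \emph{weight rule} if $v(x)\in\R^n_{\ge0}$, if $0<w_i(x)<\infty$ for $x_i>0$, and if $w_i(x)=\infty$ for $x_i=0$.
It is \emph{scale-invariant} if $v(Dx)=D^{-1}v(x)$ and $w(Dx)=D^{-1}w(x)$ for every positive diagonal matrix $D$.
This is a natural requirement, because straight line complexity is unaffected by rescaling the variables.

\begin{corollary}\label{cor:rules}
For every scale-invariant weight rule on $n=3d$ variables, there is an LP with $\sum_i\slc_{1/2}(\mx_i)\le4n$ on which \textsc{Ratio-Circuit} augmentation with these weights takes $2^{d}-1$ steps, with or without rounding.
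\end{corollary}

Both constructions use matrix entries with exponentially many bits.
The next proposition shows that large entries are unavoidable.
In particular, rounding does make the rule strongly polynomial for ordinary flows.

\begin{proposition}\label{prop:upper}
Let $A$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, and let $b,c$ be arbitrary real vectors.
If every step is followed by rounding, then the minimum-ratio rule solves \eqref{lp} in $O(m^2n\log(2n\Delta))$ steps.
\end{proposition}

Finally, we consider the rule without rounding.
Here, even the runs that terminate cannot be bounded, and the example has a straight max central path.

\begin{theorem}\label{thm:halt}
There is a fixed rational LP with at most two variables per inequality, and with $\slc_{1/2}(\mx_i)=1$ for every slack $i$, for which it is undecidable whether the minimum-ratio rule terminates from a given rational feasible point.
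Hence, no computable function of the size of this point bounds the length of the terminating runs.
\end{theorem}

Our results have two limits.
Theorem~\ref{thm:flow} concerns the exact weights $1/x$ only.
Theorem~\ref{thm:cube} does not cover $p=\infty$, which is the greatest-improvement rule.
We do not know whether that rule, with a well-chosen rounding procedure, satisfies a bound like \eqref{dkk}.

\subsection{Technical Overview}

Both exponential examples are binary counters.
A vertex corresponds to a number $N<2^d$, and each of its bits selects one of two multipliers in a product.
The optimum is the all-ones string.
Setting the bits one at a time would reach it in $d$ steps.
So the task is to make the rule perform a \emph{carry}: when it sets the lowest zero bit, it must clear all the bits below.

The ratio \eqref{ratio} sees how much of the gap a step removes.
It barely distinguishes a small remaining gap from a far smaller one.
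On the other hand, it charges about one unit for every positive variable that the step nearly empties.
The rule will therefore give up a great deal of multiplicative progress in order to keep a single variable unchanged.
We arrange that this can be done most cheaply by a carry.

In the flow instance, the preserved variable is the amount that reaches the sink.
A carry is a circuit only if the old and new paths are internally disjoint below their branching point, so the network has two lanes.
This creates many competing circuits that switch lanes.
We exclude them by node potentials whose values on the two lanes interlace.

In the cube, we add one redundant inequality per bit, whose slack is unchanged when a carry clears that bit.
We then list all augmenting directions.
At equal improvement, each of them decreases some set of slacks, all by almost the same relative amount.
The set of the carry is strictly contained in every other such set, which explains why reweighting does not help.

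For Theorem~\ref{thm:halt}, we use redundant inequalities $\gamma z_u+z_v\ge0$ on the nonnegative orthant.
When the rule empties $z_u$, it preserves this slack by adding $\gamma z_u$ to $z_v$, provided that this is cheap enough.
We obtain linear operations and comparisons, from which we build a counter machine.

\subsection{Related Work}

The closest lower bound is due to McCormick and Shioura~\cite{MS00}, who extended Wallacher's rule to LP and gave a network on which it does not terminate.
By Proposition~\ref{prop:upper}, no example on an ordinary network survives rounding.
Dadush, Koh, Natura and V\'egh~\cite{DKNV24} combined the rule with circuits inside the support, cost perturbations and variable fixing.
They need $O(mn^2\log(n+\kappa_A))$ oracle calls, where $\kappa_A$ is the circuit imbalance measure.
Other circuit pivot rules are analyzed in~\cite{DHL15,DKS22}.
Our proof of Proposition~\ref{prop:upper} adapts a lemma of Goemans on geometrically decreasing integer combinations, published by Radzik~\cite{R92}.

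Exponential examples go back to Klee and Minty~\cite{KM72} for the simplex method and to Zadeh~\cite{Z73} for flows.
Our cube is a deformed product in the sense of Amenta and Ziegler~\cite{AZ99}.
Deza, Nematollahi and Terlaky~\cite{DNT08} used redundant inequalities to steer the central path.
Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} used doubly exponential coefficients to show that log-barrier IPMs are not strongly polynomial.
Their instances have exponential straight line complexity, whereas ours are easy for IPMs.
Simplex pivot rules are known to simulate hard computations~\cite{DS15,FS15}.

Natura~\cite{N26} proved that the circuit diameter is always $O(m^2\log m)$, using a walk that knows its target vertex.
Strongly polynomial algorithms for general LP have also been announced; see~\cite{LTF26} and the work cited there.
These results do not bound the walks produced by a given pivot rule.

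\subsection{Paper Organization}
Section~\ref{sec:prelim} collects two standard facts.
Theorem~\ref{thm:flow} is proved in Section~\ref{sec:flow}, and Theorem~\ref{thm:cube} and Corollary~\ref{cor:rules} in Section~\ref{sec:cube}.
Sections~\ref{sec:upper} and~\ref{sec:halt} contain the proofs of Proposition~\ref{prop:upper} and Theorem~\ref{thm:halt}.

\section{Preliminaries}\label{sec:prelim}

We identify a system of inequalities of full column rank with the LP \eqref{lp} in its slack variables.
Thus, a direction is elementary if the set of slacks that it changes is minimal.
Its penalty is the sum of the relative decreases of all slacks, including those of redundant inequalities.
For an integer $0\le N<2^d$, we write $N=\sum_{j=0}^{d-1}\beta_j2^j$ with $\beta_j\in\{0,1\}$.

The first lemma is the usual convergence guarantee~\cite{MS00,DKNV24}, stated for Definition~\ref{def:short}.

\begin{lemma}\label{lem:geometric}
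If a $K$-short step leads from $x$ to $x'$, then $g(x')\le\bigl(1-\frac{1}{K|\supp(x)|}\bigr)g(x)$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal, and write $x^*-x$ as a sum of elementary vectors that conform to it in sign.
They are feasible directions, and their penalties add up to at most $|\supp(x)|$.
So, one of them has ratio \eqref{ratio} at most $-g(x)/|\supp(x)|$.
As $\Phi$ is at most $K$ times the penalty, the selected direction $h$, scaled to $\Phi(h)=1$, has $\pr{c}{h}\le-g(x)/(K|\supp(x)|)$.
Moreover, $\Phi(h)=1$ implies $x+h\ge\zero$.
\end{proof}

The second lemma is weak duality for the minimum-ratio problem.

\begin{lemma}\label{lem:certificate}
Let $x\in P$, $\lambda>0$, $\omega\in\R^n_{>0}$ and $s\in c+\mathrm{im}(A^\top)$.
Suppose that $s\ge\zero$, and that $s_i\le\lambda\omega_i/x_i$ for $i\in\supp(x)$.
Then, every feasible direction $h$ at $x$ satisfies
\begin{equation}\label{eq:certificate}
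\pr{c}{h}+\lambda\sum_{i\in\supp(x)}\omega_i\frac{h_i^-}{x_i}
=\sum_{i\in[n]}s_ih_i^++\sum_{i\in\supp(x)}\Bigl(\frac{\lambda\omega_i}{x_i}-s_i\Bigr)h_i^-\ \ge\ 0.
\end{equation}
\end{lemma}
\begin{proof}
We have $\pr{c}{h}=\pr{s}{h}$, and $h^-$ vanishes outside $\supp(x)$.
\end{proof}

\section{The Generalized Flow Lower Bound}\label{sec:flow}

\subsection{The Network}

Let $\eps:=1/(100d)$ and $\rho_0:=\eps$.
Write $\pi_j:=\rho_0\cdots\rho_{j-1}$, with $\pi_0=1$, and set
\begin{equation}\label{eq:rho}
\rho_j:=\pi_j=\eps^{2^{j-1}}\qquad(j\ge1).
\end{equation}
The costs are defined by
\[
a_0:=\tfrac12,\qquad V_j:=\sum_{l<j}a_l\pi_l,\qquad a_j:=V_j+3j-1\quad(j\ge1).
\]
Since $\pi_l\le\eps^l$, induction on $j\ge1$ gives
\begin{equation}\label{eq:costs}
\tfrac12\le V_j\le\tfrac12+\sum_{l\ge1}3l\eps^l<0.54,\qquad 3j-1<a_j<3j.
\end{equation}

The nodes are arranged in levels $d-1,\dots,0,-1$.
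Level $d-1$ consists of the source $(d-1,0)$, which has supply 1.
Each level $0\le j\le d-2$ has two nodes $(j,0)$ and $(j,1)$.
Level $-1$ consists of the sink $\sigma$, which we also denote by $(-1,0)$ and $(-1,1)$.
Two arcs leave every node $u$ on a level $j\ge0$, and we say that they belong to level $j$:
\begin{itemize}
\item an \emph{amplifying} arc $e$ to $(j-1,0)$, with gain $1/\rho_j$ and cost $a_j$;
\item a \emph{neutral} arc $f$ to $(j-1,1)$, with gain 1 and cost 0.
\end{itemize}
Flows and costs are measured at the head of an arc.
Hence, the equation at $u$ says that $\rho_jx_e+x_f$ equals the inflow plus the supply of $u$.
An \emph{exit} arc of cost 0 removes the inflow of $\sigma$.

Lastly, we subdivide every neutral arc leaving a node $(j,1)$ into three arcs.
The network then has $6d-3$ arcs, and every column of its matrix has at most two nonzeros.
The three pieces of a subdivided arc always carry the same flow.
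So, we treat them as one arc with weight $\omega_e=3$ in the penalty, and give all other arcs weight 1.

For $0\le N<2^d$, let $x^N$ send the supply along the path that takes a neutral arc on level $j$ if $\beta_j=1$, and an amplifying arc if $\beta_j=0$.
The network is acyclic, so every feasible flow is a convex combination of the $x^N$.
Each $x^N$ is determined by its support.
Thus, these flows are exactly the vertices.
The only one of cost 0 is $x^{2^d-1}$.

\subsection{Certifying a Carry}

Fix $N<2^d-1$, let $i$ be its lowest zero bit, and put $x:=x^N$ and $h^*:=x^{N+1}-x^N$.
The two paths agree above level $i$.
On the levels $0,\dots,i$, we call the arcs of $x^N$ \emph{old} and those of $x^{N+1}$ \emph{new}.
Let $t$ be the flow of $x$ on the exit arc.
All old arcs carry flow $t$, and all arcs above level $i$ carry at most $\rho_it\le\eps t$.

If $i=0$, the exit flow of $x^{N+1}$ is $\eps t$.
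If $i\ge1$, it is $\rho_it/\pi_i=t$ by \eqref{eq:rho}, so $h^*$ vanishes on the exit arc.

Given node potentials $q$, define reduced costs $s\in c+\mathrm{im}(A^\top)$ as follows.
An amplifying arc $uv$ on level $j$ gets $a_j+\rho_jq(u)-q(v)$, a neutral arc $uv$ gets $q(u)-q(v)$, and the exit arc gets $q(\sigma)$.

\begin{lemma}\label{lem:potentials}
There are potentials $q$ and a number $\lambda>0$ that satisfy the hypotheses of Lemma~\ref{lem:certificate}, and such that:
\begin{enumerate}
\item[(i)] $s_e=0$ if $h^*_e>0$, and $s_e=\lambda\omega_e/x_e$ if $h_e^*<0$;
\item[(ii)] $s_e>0$ for every arc on the levels $0,\dots,i-1$ that is neither old nor new;
\item[(iii)] $s_e>0$ and $s_ex_e<\lambda$ for every amplifying arc above level $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, let $i=0$.
Give every node the potential $\theta:=1/(2(2-\eps))\in(\frac14,\frac12)$, and let $\lambda:=\theta t$.
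Neutral arcs have $s_e=0$.
The exit arc has $s_e=\theta$, and the amplifying arcs on level 0 have $s_e=\frac12-(1-\eps)\theta=\theta$.
This gives (i), and (ii) is vacuous.
An amplifying arc on a level $j\ge1$ has $s_e=a_j-(1-\rho_j)\theta\in(0,3d)$.
So $s_ex_e\le3d\eps t<\lambda$, which is (iii).

Now, let $i\ge1$ and $\lambda:=t$.
For $-1\le j\le i-1$, let $u_j$ and $v_j$ be the nodes on level $j$ of the old and the new path.
Thus,
\[
u_{i-1}=(i-1,0),\quad v_{i-1}=(i-1,1),\qquad u_j=(j,1),\quad v_j=(j,0)\quad(j\le i-2).
\]
Define $m_i:=3i-2$ and $m_j:=a_j+\rho_jm_{j+1}$ for $j=i-1,\dots,0$.
Unrolling the recursion gives
\begin{equation}\label{eq:mu}
\mu:=m_0=V_i+\pi_im_i=V_i+\rho_im_i.
\end{equation}
By downward induction and \eqref{eq:costs}, we have $a_j<m_j\le a_j+0.03<3d$ for $j<i$.
Therefore,
\begin{equation}\label{eq:m}
0<\mu<1,\qquad 3j-1<m_j<3j\quad(1\le j\le i-1).
\end{equation}
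Give every node on level $i$ or above the potential $m_i$, and set
\[
q(v_j):=m_{j+1}\quad(j\le i-1),\qquad q(u_j):=\mu+3(j+1)\quad(j\le i-2),\qquad q(u_{i-1}):=\mu+3i-2.
\]
Both formulas assign $\mu$ to $\sigma=u_{-1}=v_{-1}$.
We go through the arcs.

\emph{New arcs.}
The neutral arc on level $i$ has $s_e=m_i-m_i=0$.
The amplifying arc $v_jv_{j-1}$ has $s_e=a_j+\rho_jm_{j+1}-m_j=0$.

\emph{Old arcs.}
By \eqref{eq:mu}, the amplifying arc on level $i$ has
\[
s_e=(V_i+3i-1)+\rho_im_i-(\mu+3i-2)=1.
\]
The neutral arc $u_{i-1}u_{i-2}$ has $s_e=1$, and it is not subdivided.
The neutral arcs $u_ju_{j-1}$ with $j\le i-2$ have $s_e=3$, and they are subdivided.
In all cases $s_e=\omega_e=\lambda\omega_e/x_e$, which proves (i).

\emph{The other arcs on a level $0\le j<i$.}
These are the neutral arc $v_ju_{j-1}$, with $s_e=q(v_j)-q(u_{j-1})$, and the amplifying arc $u_jv_{j-1}$, with $s_e=\rho_j(q(u_j)-q(v_j))$.
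So, (ii) is equivalent to
\[
q(u_{j-1})<q(v_j)<q(u_j).
\]
For $j\le i-2$ this reads $\mu+3j<m_{j+1}<\mu+3j+3$.
For $j=i-1$ it reads $\mu+3i-3<3i-2<\mu+3i-2$.
Both follow from \eqref{eq:m}.

\emph{The remaining arcs.}
The exit arc has $s_e=\mu\in(0,1)$ and $\lambda/x_e=1$.
On level $i$, the two arcs leaving the node off the path, if there is one, carry no flow and have reduced costs 0 and 1.
Above level $i$, neutral arcs have $s_e=0$.
An amplifying arc on a level $j>i$ has $s_e=a_j-(1-\rho_j)m_i\in(0,3d)$ by \eqref{eq:costs}.
So $s_ex_e\le3d\eps t<\lambda$, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By Lemma~\ref{lem:potentials}(i), $h^*$ attains equality in \eqref{eq:certificate}.
Hence, it has ratio $-\lambda$, and no feasible direction has a smaller ratio.

Let $h$ be any feasible direction that attains equality.
By (iii), $h$ vanishes on the amplifying arcs above level $i$.
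Applying flow conservation from the source downwards, it vanishes on the neutral arcs there as well.
At a node on level $i$ off the path, the inflow does not change and $h$ is nonnegative on both outgoing arcs, so $h$ vanishes on them.
Together with (ii), this shows that $h$ is supported on the old arcs, the new arcs and the exit arc.

The old and the new arcs form two paths that share only their ends.
So, a kernel vector with this support is determined by its value on the old arc of level $i$.
It follows that $h$ is a multiple of $h^*$, and that $h^*$ is elementary.
It also follows that $x^N$ and $x^{N+1}$ are adjacent vertices.

The rule therefore moves along $h^*$, and it stops at $x^{N+1}$, where the old arcs become empty.
Starting from $x^0$, it visits $x^1,x^2,\dots,x^{2^d-1}$.
\end{proof}

\section{A Lower Bound for All Short Steps}\label{sec:cube}

\subsection{The Cube}

In this section, we use the parameters
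\[
\eps:=\frac1{8dK^2},\qquad \rho_j:=\eps^{2^j},\qquad r_j:=\frac{\rho_j}{1+\rho_j}.
\]
The variables are $y_0,\dots,y_{d-1}$, and $y_d:=1$ is a constant.
The LP is
\begin{equation}\label{cube}
\min\ y_0\quad\text{s.t.}\quad y_j\le y_{j+1},\quad y_j\ge\rho_jy_{j+1},\quad y_j\ge r_jy_{j+1}\qquad(0\le j<d).
\end{equation}
We call these the \emph{upper}, \emph{lower} and \emph{redundant} inequalities of level $j$.
Feasible points are positive and $r_j<\rho_j<1$.
So, the redundant inequalities are never tight, and the upper and lower inequalities of a level are never tight together.
The feasible region is thus a combinatorial cube.
Its vertices $y^N$, for $0\le N<2^d$, are given by $y^N_j=\rho_j^{\beta_j}y^N_{j+1}$.
The objective value of $y^N$ is $\eps^N$.

\begin{lemma}\label{lem:slc}
For every slack $i$ of \eqref{cube}, the function $\mx_i$ has at most 4 linear pieces.
\end{lemma}
\begin{proof}
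A slack of level $j$ is a linear function $\ell$ of $(y_j,y_{j+1})$.
This pair ranges over a polygon $Q$ with at most four vertices, since $y_{j+1}$ ranges over an interval and $y_j/y_{j+1}$ over $[\rho_j,1]$.
Given the pair, the smallest feasible value of $y_0$ is $\rho_0\cdots\rho_{j-1}y_j$.
Hence,
\[
\mx_i(g)=\max\{\ell(y_j,y_{j+1}):(y_j,y_{j+1})\in Q,\ \rho_0\cdots\rho_{j-1}y_j\le v^*+g\}.
\]
Breakpoints occur only when the last constraint passes through a vertex of $Q$, and this already happens at $g=0$.
\end{proof}

\subsection{The Augmenting Directions at a Vertex}

Fix a vertex $y=y^N$ with $N<2^d-1$.
We write directions as $h=(h_0,\dots,h_{d-1})$ and put $h_d:=0$.

\begin{lemma}\label{lem:directions}
Up to positive scaling, the augmenting directions at $y$ are the vectors $h^{k,R}$, where $\beta_k=0$ and $R\subseteq\{j<k:\beta_j=1\}$, defined as follows.
We have $h^{k,R}_j=-\delta_jy_j$, with $\delta_0=1$, with $\delta_j=0$ for $j>k$, and with
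\[
\delta_{j+1}=\begin{cases}(1+\rho_j)\delta_j&\text{if }j\in R,\\ \delta_j&\text{if }j\notin R\end{cases}\qquad(j<k).
\]
\end{lemma}
\begin{proof}
Let $h$ be elementary with $h_0<0$.
A slack of level $j$ is unchanged exactly when $h_j=\gamma_jh_{j+1}$ for the corresponding $\gamma_j\in\{1,\rho_j,r_j\}$.
As $h_0\ne0=h_d$, there is a lowest level $k$ on which all three slacks change, and $h_0,\dots,h_k<0$.
Replacing $h_j$ by 0 for all $j>k$ gives a nonzero direction that changes no additional slack.
By minimality, $h_j=0$ for $j>k$.
Conversely, every choice of $k$ and $\gamma_0,\dots,\gamma_{k-1}$ gives an elementary direction, because its unchanged slacks determine it up to scaling.

It remains to impose that no tight slack decreases.
The lower slack of level $k$ decreases, so we need $\beta_k=0$.
If $j<k$ and $\beta_j=0$, the condition is $h_{j+1}\ge h_j$, that is, $\gamma_j=1$.
If $j<k$ and $\beta_j=1$, it is $h_j\ge\rho_jh_{j+1}$, that is, $\gamma_j\in\{\rho_j,r_j\}$.
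Let $R:=\{j<k:\gamma_j=r_j\}$.
The recursion follows from $\delta_{j+1}/\delta_j=\rho_j^{\beta_j}/\gamma_j$.
\end{proof}

All directions $h^{k,R}$ change the objective by the same amount $-y_0$.
So, a short step selects one with the smallest value of $\Phi$.
Let $S(k,R)$ be the set of slacks on the levels $0,\dots,k$ that are positive at $y$, excluding the redundant slacks of the levels in $R$.

\begin{lemma}\label{lem:decrease}
Along $h^{k,R}$, the relative decrease of each slack in $S(k,R)$ lies in $[1,(1-\eps)^{-2}]$.
All other positive slacks are unchanged.
\end{lemma}
\begin{proof}
For $j\le k$, we have $1\le\delta_j\le\prod_{l\ge0}(1+\eps^{2^l})=1/(1-\eps)$.
Each level has two positive slacks, and the levels above $k$ are unchanged.

If $j<k$ and $j\notin R$, then $\delta_{j+1}=\delta_j$, so both positive slacks have relative decrease $\delta_j$.

If $j\in R$, the redundant slack is unchanged.
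The upper slack equals $(1-\rho_j)y_{j+1}$, and it decreases by $(\delta_{j+1}-\rho_j\delta_j)y_{j+1}=\delta_jy_{j+1}$.
Its relative decrease is $\delta_j/(1-\rho_j)$.

On level $k$, the lower and redundant slacks have relative decreases $\delta_k/(1-\rho_k)$ and $\delta_k/(1-r_k)$.
The claim follows from $r_j<\rho_j\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
By Lemma~\ref{lem:slc}, it suffices to show that every $K$-short step from $y^N$ leads to $y^{N+1}$.
Let $i$ be the lowest zero bit of $N$.
Let $h^*$ and $S^*$ be the direction and the set of slacks for $k=i$ and $R=\{0,\dots,i-1\}$.
Thus, $S^*$ consists of the upper slacks below level $i$ and the two positive slacks of level $i$.

Every other pair $(k,R)$ has $k\ge i$ and $S(k,R)\supsetneq S^*$.
Indeed, $S(k,R)$ contains an additional redundant slack if $k=i$, and the positive slacks of level $k$ if $k>i$.
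Let $W:=\sum_{l\in S^*}\omega_l\le2dK$.
Since $(1-\eps)^{2p}\ge1-2K\eps=1-1/(4dK)$, Lemma~\ref{lem:decrease} yields
\[
\Phi(h^*)^p\le(1-\eps)^{-2p}\,W<\Bigl(1+\frac1{2dK}\Bigr)W\le W+1\le\Phi(h^{k,R})^p.
\]
Hence, the step follows $h^*$.

Now, put $h:=y^{N+1}-y^N$ and $Y:=y^N_{i+1}$.
We have $h_j=0$ for $j>i$.
For $j\le i$, we have $y^N_j=Y\rho_i/\rho_j$ and $y_j^{N+1}=Y\rho_i$.
As $\rho_{j+1}=\rho_j^2$,
\[
\frac{h_j}{h_{j+1}}=\frac{\rho_j^{-1}-1}{\rho_j^{-2}-1}=r_j\qquad(j<i).
\]
So, $h$ is a positive multiple of $h^*$.
The step ends at $y^{N+1}$, where the lower inequality of level $i$ becomes tight.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
Let $x$ have support $T$, and let $\one_T$ be the indicator vector of $T$.
Scale-invariance gives $w_i(x)=w_i(\one_T)/x_i$ for $i\in T$.
It also gives $v_i(x)=0$ for $i\notin T$, because rescaling coordinate $i$ fixes $x$.
Let $K$ be an integer that bounds all ratios between the finitely many numbers $w_i(\one_T)$ with $i\in T\subseteq[3d]$, and consider \eqref{cube}.
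By Lemma~\ref{lem:decrease}, no augmenting direction at a vertex increases a positive slack, so $\pr{v}{h^+}=0$ for all of them.
Thus, every step of the rule from a vertex is $K$-short, and Theorem~\ref{thm:cube} applies.
\end{proof}

\section{Rounding with Bounded Subdeterminants}\label{sec:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
After the first step, all rounded iterates are vertices.
Fix an optimal basis $B^*$.
For a vertex $x$ with basis $B$, define
\[
\zeta(x):=|\det A_B\det A_{B^*}|\cdot g(x)\in[g(x),\Delta^2g(x)].
\]
By Cramer's rule, $\zeta(x)$ is an integer combination of the $mn$ products $b_ic_j$, with coefficients at most $2\Delta^2$ in absolute value.

Let $k:=2mn$ and $M:=9mn\Delta^2$, where we take $\Delta$ to be an integer.
By Lemma~\ref{lem:geometric}, every $\lceil m\ln(M\Delta^2)\rceil$ steps from vertices reduce the gap by a factor of at least $M\Delta^2$.
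Suppose that the algorithm is still running after $k$ such blocks.
Then, it has visited vertices whose values $\zeta_1,\dots,\zeta_k>0$ satisfy $\zeta_l\ge M\zeta_{l+1}$.
The $M^k$ sums $\sum_l\alpha_l\zeta_l$ with $\alpha\in\{0,\dots,M-1\}^k$ are therefore distinct.
Each is an integer combination of the products $b_ic_j$ with coefficients at most $2\Delta^2k(M-1)$ in absolute value.
This gives the contradiction
\[
M^{2mn}\le(4\Delta^2kM)^{mn}<M^{2mn}.\qedhere
\]
\end{proof}

\section{Short Steps without Rounding}\label{sec:halt}

We prove Theorem~\ref{thm:halt} through an intermediate model.
A \emph{token program} has places $u\in\Z/L\Z$, a parameter $2\le D<L/2$, and a state $y\in\R^L_{\ge0}$.
At time $\tau=0,1,2,\dots$, the place $u=\tau\bmod L$ \emph{fires}.
There are two types of places.
\begin{itemize}
\item A \emph{linear} place adds $\alpha_{u,k}y_u$ to $y_{u+k}$ for $k=1,\dots,D$, where the $\alpha_{u,k}\ge0$ are fixed rationals.
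\item A \emph{gate} adds $y_u$ to $y_{u+1}$ if $y_{u+2}>y_u$. The two places after a gate are linear.
\end{itemize}
In both cases, $y_u$ is then set to 0.
The initial state is supported on $\{0,\dots,D\}$, so the state at time $\tau$ is supported on $\{\tau,\dots,\tau+D\}$.
A run is \emph{regular} if all nonzero values lie in $[1,24]$, and if $y_{u+1}=0$ and $y_{u+2}\ne y_u$ whenever a gate $u$ fires with $y_u>0$.

\subsection{From Counter Machines to Token Programs}

We store integers as small deviations from a common positive value.
This device is familiar from Turakainen's work on stochastic automata~\cite{T69}.

\begin{lemma}\label{lem:machine}
There is a token program and a computable sequence of rational initial states, all with regular runs, for which it is undecidable whether the run reaches $\zero$.
\end{lemma}
\begin{proof}
There is a two-counter machine for which halting from the counter values $(N,0)$ is undecidable~\cite{M67}.
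In each non-halting state, it either increments a counter, or it branches on whether a counter is zero and decrements it if not.
By alternating between two copies of the states, we may assume that every transition changes the state.

Represent a configuration by $\xi\in\Z^\ell$.
The coordinates are the two counters, one indicator per state, and three coordinates $r(-1),r(0),r(1)$ that hold the constants $-1,0,1$.
The machine is simulated by a cyclic list of commands
\[
\text{if }\xi_a>\xi_b\text{ then }\xi\gets\xi+\nu\quad(\nu\in\{-1,0,1\}^\ell),\qquad\text{or}\qquad\text{if }\xi_a>\xi_b\text{ then stop}.
\]
An incrementing or halting state needs one command, which compares its indicator with 0.
A branching state needs two consecutive commands.
The first compares its indicator with the counter and performs the zero branch.
The second compares its indicator with 0 and performs the other branch.

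We encode $\xi$ by a vector $y=\mu\one+\eta\xi\in[1,3]^\ell$ with $\eta>0$.
Initially, $\mu=2$ and $\eta=1/(N+1)$.
For a given command, let
\[
Y_+:=2y_a+y_{r(0)},\quad Y_-:=2y_b+y_{r(1)},\quad X_i:=y_i+y_{r(\nu_i)},\quad X_i':=y_i+y_{r(0)}.
\]
The difference $Y_+-Y_-=\eta(2\xi_a-2\xi_b-1)$ is nonzero, and it is positive exactly when the test succeeds.
Let $G(X,Y)$ equal $X$ if $Y>X$ and 0 otherwise, and put
\begin{equation}\label{eq:command}
y_i':=\tfrac18G(X_i+Y_++Y_-,\ X_i+2Y_+)+\tfrac18G(X_i'+Y_++Y_-,\ X_i'+2Y_-).
\end{equation}
Exactly one of the two terms is nonzero.
So, $y_i'$ is a convex combination of entries of $y$.
Moreover, $y'$ encodes the next configuration, with $\mu'=(2\mu+Y_++Y_-)/8$ and $\eta'=\eta/8$.
For a stop command we omit the first term, so that $y'=\zero$ when the test succeeds.

Each command becomes a block of at most $7\ell$ places.
The block starts with $\ell$ linear places that hold $y$.
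Then, each term $G(X,Y)$ of \eqref{eq:command} gets a gate $u$ and two linear places.
The first $\ell$ places send $X$ to $u$ and $Y$ to $u+2$.
The place $u+1$ sends an eighth of its value to the corresponding place at the start of the next block, and $u+2$ sends nothing.
Take $D:=14\ell$, and repeat the list of blocks until $L>2D$.
The runs are regular, and they reach $\zero$ exactly when the machine halts.
\end{proof}

\subsection{From Token Programs to Linear Programs}

Given a token program, form a directed graph on its places.
A linear place $u$ has an arc to $u+k$ whenever $\alpha_{u,k}>0$, and a gate $u$ has arcs to $u+1$ and $u+2$.
As $L>2D$, any two places are joined by at most one arc.
With coefficients $\gamma_{uv}>0$ to be specified, the LP is
\begin{equation}\label{orthant}
\min\ \sum_uz_u\quad\text{s.t.}\quad z\ge\zero,\qquad\gamma_{uv}z_u+z_v\ge0\ \text{ for every arc }uv.
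\end{equation}
Let $n$ be the total number of inequalities, and let $\eps>0$ be a small rational.
For a gate $u$, let $p_u$ be its in-degree plus one, and put
\[
\theta_u:=\Bigl(p_u+1+\frac1{1+\eps}\Bigr)^{-1}\in\Bigl[\frac1n,\frac12\Bigr].
\]
Define scales $s_\tau$ by $s_0:=1$ and, for $u=\tau\bmod L$,
\[
\frac{s_{\tau+1}}{s_\tau}:=\begin{cases}\theta_u&\text{if $u$ is a gate},\\ \eps/\theta_{u-1}&\text{if $u-1$ is a gate},\\ \eps&\text{otherwise}.\end{cases}
\]
For a linear place, set $\gamma_{u,u+k}:=\alpha_{u,k}s_{\tau+k}/s_\tau$.
For a gate, set $\gamma_{u,u+1}:=\theta_u$ and $\gamma_{u,u+2}:=1$.
The state $y$ at time $\tau$ is \emph{represented} by the point with $z_{\tau+k}=s_{\tau+k}y_{\tau+k}$ for $0\le k\le D$, and with all other coordinates zero.

The scales decrease by a factor of at most $n\eps$ after a linear place, and by the factor $\eps$ over the two places after a gate.
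Since $n$ does not depend on $\eps$, we can fix $\eps$ so small that:
\begin{enumerate}
\item[(a)] $\gamma_{uv}<1/(2n)$ for every arc leaving a linear place;
\item[(b)] in every regular run, when $u$ fires with $z_u>0$, we have $z_v<z_u/(2n)$ for all $v\ne u$.
\end{enumerate}

\begin{lemma}\label{lem:fire}
Let $z$ represent the state of a regular run at a time when $u$ fires, and let $z_u>0$.
Then, the minimum-ratio step from $z$ is unique, and it leads to the representation of the next state.
\end{lemma}
\begin{proof}
Let $-\lambda$ be the minimum ratio at $z$, and let $F(h)$ be $\sum_vh_v$ plus $\lambda$ times the penalty of $h$.
Decomposing into conforming elementary vectors shows that $F\ge0$ on all feasible directions.
Equality holds for a minimum-ratio direction $h$.
Emptying $z_u$ alone has penalty at most $n$, so $\lambda\ge z_u/n$.

Suppose that $h_v<0$ for some $v\ne u$.
All inequalities have nonnegative coefficients, so raising $h_v$ to 0 lowers the penalty by at least $|h_v|/z_v$.
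Since $z_v<\lambda$ by (b), this makes $F$ negative, which is impossible.
Hence, $h_v\ge0$ for $v\ne u$, and we may scale $h$ so that $h_u=-z_u$.
The maximal step then leads to $z+h$.

For each neighbor $v$ of $u$, rescale the inequality joining them to the form $\gamma_vz_u+z_v\ge0$.
Clearly $h_v=0$ for the non-neighbors $v\ne u$, and
\[
0=F(h)=\lambda-z_u+\sum_{v\text{ neighbor of }u}f_v(h_v),\qquad f_v(t):=t+\lambda\frac{(\gamma_vz_u-t)^+}{\gamma_vz_u+z_v}.
\]
Each $h_v$ minimizes $f_v$ over $t\ge0$.
The minimizer is $\gamma_vz_u$ if $\gamma_vz_u+z_v<\lambda$, and it is 0 if $\gamma_vz_u+z_v>\lambda$.
In case of equality, both values are minimizers.

As $f_v>0$, we have $\lambda<z_u$ whenever $u$ has a neighbor.
So, $h_v=0$ if $\gamma_v\ge1$.
This covers all in-neighbors of $u$, and also $u+2$ if $u$ is a gate.
If $u$ is linear and $v$ is an out-neighbor, then (a) and (b) give $\gamma_vz_u+z_v<z_u/n\le\lambda$.
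Thus $h_v=\gamma_{uv}z_u$, as the firing rule requires.

It remains to determine $h_{u+1}$ for a gate $u$.
The in-neighbors of $u$ are empty because $L>2D$, and $u+1$ is empty by regularity.
The inequalities other than that of the arc $(u,u+1)$ contribute the penalty
\[
\Pi=p_u+\frac1{1+\eps y_{u+2}/y_u}.
\]
The choices $h_{u+1}=0$ and $h_{u+1}=\theta_uz_u$ have ratios $-z_u/(\Pi+1)$ and $-(1-\theta_u)z_u/\Pi$.
The second is smaller exactly when $\theta_u<1/(\Pi+1)$, that is, when $y_{u+2}>y_u$.
The two ratios differ, since $y_{u+2}\ne y_u$.
So, $f_{u+1}$ has a unique minimizer, and it agrees with the firing rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
Take \eqref{orthant} for the program of Lemma~\ref{lem:machine}.
Its feasible region is the orthant, its unique optimum is $\zero$, and all its inequalities are homogeneous.
Hence, every $\mx_i$ is linear.
Firing an empty place does not change the representation.
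So, by Lemma~\ref{lem:fire}, the rule follows the run of the program, and it terminates exactly when this run reaches $\zero$.
A computable bound on the terminating runs would decide termination.
\end{proof}

\end{document}
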